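# Parameter-Free EML Trees Are Optimal Approximators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trees of EML (Exp-Minus-Log) atoms with six real parameters each are known to be universal approximators. We study the cost of approximation when there are no parameters at all, and show that it is governed by Kolmogorov complexity. If a program of length $b$ approximates a function in $W^{k,\infty}$ within $t$ steps, then so does an EML tree of size $O(b+\log^* t)$ and depth $\max\{\log_2 b,\log^* t\}+O(1)$. Conversely, a small tree yields a short program. EML trees therefore attain the metric entropy of every effectively given compact class, and their optimal depth on Sobolev balls is determined up to an additive constant. These trees use the complex logarithm and very large numbers. A second construction is real, has logarithmic depth, and keeps every node in a fixed interval. It attains the optimal size, without logarithmic loss, on every Besov and Triebel–Lizorkin ball that is compact in $W^{k,\infty}$.

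## 1 Introduction

A universal approximation theorem says that a model can reach its target. To compare two models, one must also know how large each has to be. This matters especially in symbolic regression, where the size of an expression tree stands in for the complexity of the function it represents. As Kononova et al. [12] point out, there is no general guarantee that tree size reflects the length of a shortest description.

We study this question for the smallest standard vocabulary. Odrzywołek [17] showed that the constant $1$ and the function

$$\operatorname{EML}(x,y)=e^x-\operatorname{Log}y, \tag{1}$$

with the principal logarithm, generate the operations of a scientific calculator. Germany, Abdo and Bakarji [10] then proved a quantitative approximation theorem for a real variant of (1) with six parameters per atom. For $f\in W^{s,\infty}([0,1]^d)$, they reach error $\varepsilon$ in $W^{k,\infty}$ with $O\big((\varepsilon^{-1}\log^k\varepsilon^{-1})^{d/(s-k)}\big)$ atoms. They ask whether the original function (1) admits similar guarantees, how far size, depth and parameter count can be reduced, and whether the theory extends to Besov and Triebel–Lizorkin spaces.

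There are two obstacles. An atom without parameters carries only a bounded number of bits, so spelling out each coefficient loses a logarithmic factor. Moreover, a tree cannot reuse a computed value.

Optimal formula size has a long history. Lupanov [14] determined it for Boolean functions, and Gashkov [8, 9] developed an analogous theory for classes of continuous functions over various continuous bases. Our real construction belongs to this tradition. We know of no earlier result covering the real EML basis, in which a formula that reads its input once is necessarily monotone. For neural networks, optimal description lengths on function classes are studied in [1, 5], and Musat [16] relates minimum weight norms to Kolmogorov complexity. Our complex construction starts from an observation of Cappallo [3]: the principal logarithm computes the floor function and hence, by [15, 18], every Kalmár elementary function on the integers.

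This paper makes the following contributions.

- We bound the size of the smallest EML approximant of an individual function from both sides in terms of Kolmogorov complexity (Theorem 1).
- We deduce that EML trees attain the metric entropy of every effective compact class. On the unit ball of $W^{s,\infty}$, the optimal size is $\Theta(\varepsilon^{-d/(s-k)})$ and the optimal depth is $\frac d{s-k}\log_2\frac1\varepsilon+O(1)$ (Corollary 1).
- We show that real trees with uniformly bounded values attain the optimal size on the Besov and Triebel–Lizorkin scales (Theorem 2). They can be evaluated with logarithmically many digits (Corollary 2).
- We prove that the size of the smallest tree fitting given data cannot even be roughly estimated in elementary time (Corollary 3).

## 2 Optimal Approximation Theorems

Fix integers $d\ge1$ and $k\ge0$. Put $\Omega=[0,1]^d$ and $\|g\|_k=\max_{|\alpha|\le k}\sup_\Omega|D^\alpha g|$.

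A *tree* is a finite binary tree with leaves in $\{1,x_1,\dots,x_d\}$ whose internal nodes, called *atoms*, all compute (1). It is undefined where some logarithm receives $0$. Its size $N(T)$ is its number of atoms. A tree is *admissible* if it is defined and real-valued on all of $\Omega$ and, when $k\ge1$, is of class $C^k$ there.

For $f\in C^k(\Omega)$, let $N(f,\varepsilon)$ and $\operatorname{Depth}(f,\varepsilon)$ be the least size and least depth of an admissible tree with $\|f-T\|_k\le\varepsilon$. For a class of functions we take the supremum over its members.

A tree is *$B$-bounded* if, at every point of $\Omega$, every node has a real value in $[-B,B]$ and every logarithm receives a number at least $1/B$. Such a tree is real analytic, hence admissible.

Fix a universal Turing machine with constant overhead in program length and polynomial overhead in time [13]. Programs are nonempty binary strings. We read their outputs as polynomials, given by complete lists of rational coefficients in binary. Write $\log=\log_2$, and let $\log^*t$ be the least $h\ge0$ with $\exp^{\circ h}(1)\ge t$. Define

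$$K(f,\varepsilon)=\min\{|\mathsf p|:\ \mathsf p\text{ outputs }P\text{ with }\|f-P\|_k\le\varepsilon\},$$

$$K^*(f,\varepsilon)=\min\{|\mathsf p|+\log^*t:\ \mathsf p\text{ outputs such a }P\text{ within }t\text{ steps},\ t\ge1/\varepsilon\}.$$

The charge for time is very mild. If a shortest program halts within a tower of exponentials as high as its own length, then $K^*\le2K+\log^*(1/\varepsilon)+O(1)$.

### 2.1 Statement of the Theorems

**Theorem 1 (Optimality for individual functions).** *There is a constant $C=C(d,k)$ with the following properties.*

*(a) If a program $\mathsf p$ outputs a polynomial $P$ within $t$ steps, then some admissible tree $T$ satisfies*

$$\|P-T\|_k\le\frac1t,\qquad N(T)\le C(|\mathsf p|+\log^*t),\qquad \operatorname{Depth}(T)\le\max\{\log|\mathsf p|,\log^*t\}+C.$$

*(b) If $\|f\|_{W^{k+1,\infty}(\Omega)}\le1$ and $\varepsilon=2^{-m}$ for an integer $m\ge1$, then*

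$$\frac1C\,K(f,3\varepsilon)-\log\frac1\varepsilon\ \le\ N(f,\varepsilon)\ \le\ C\,K^*(f,\varepsilon/2).$$

*The upper bound holds for every $f\in C^k(\Omega)$.*

**Theorem 2 (Optimality of bounded real trees).** *Let $0<p\le\infty$ and $s>k+d/p$. There is a constant $C=C(d,k,s,p)$ such that, for every $f$ in the unit ball of $B^s_{p,\infty}(\Omega)$ and every $n\ge2$, some $C$-bounded tree $T$ satisfies*

$$\|f-T\|_k\le Cn^{-(s-k)/d},\qquad N(T)\le Cn,\qquad\operatorname{Depth}(T)\le C\log n.$$

*At this accuracy, neither the order of the size nor that of the depth can be improved, even with arbitrary admissible trees.*

**Remark 1.** The spaces $B^s_{p,q}$, $F^s_{p,q}$ and $W^{s,p}$ embed in $B^s_{p,\infty}$, and their unit balls have the same order of entropy. Theorem 2 therefore holds for all of them. The condition $s>k+d/p$ is exactly the condition for compact embedding in $W^{k,\infty}$.

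### 2.2 Outline of the Proofs

Appendices A–F develop the tools, and Appendices G and H prove the two theorems.

For Theorem 1, we first store the program. Take the complete tree of depth $D$ with leaves labelled $3$ or $4$. The exponential spreads the values of the left subtree so widely that the right subtree fits into the gaps. The root thus determines all $2^D$ labels. Next, a single fixed tree decodes this number, runs the program, and reads off Taylor coefficients of its output near $x$. A partition of unity glues the Taylor polynomials together. The time budget is supplied by a chain of $\log^*t$ exponentials.

For the converse, the difficulty is that finite precision cannot detect whether a number lies on the branch cut (see [4]). We show that a short description of the closest miss on a grid settles all these tests at once.

For Theorem 2, we quantize a wavelet expansion of $f$ to $O(n)$ bits. Placing one wavelet at its location costs about $\log n$ atoms, which is too much. Following Lupanov's grouping of equal blocks [14] and the idea of dictionary coding [22], we cut the coefficients into $O(n/\log n)$ phrases drawn from a small dictionary. Each dictionary entry is repeated periodically across the cube, and inexpensive windows select the copies that are needed.

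This requires a real tree with far more oscillations than atoms. It comes from an identity for the fourth Chebyshev polynomial:

$$8y^4-8y^2+1=\big(25-2(2+y)^2\big)^2+\big(25-2(2-y)^2\big)^2-577. \tag{2}$$

On $[-1,1]$, the right side squares only positive numbers and reads $y$ twice. It therefore quadruples a frequency while only doubling the size.

### 2.3 Corollary and Remarks

For a compact set $\mathcal K\subset C^k(\Omega)$, let $H_\varepsilon$ be the logarithm of the largest number of its elements at mutual distances greater than $\varepsilon$. *Elementary time* means time bounded by a tower of exponentials of fixed height in the input length. We call $\mathcal K$ *effective* if, given $m$, one can list in elementary time a finite set of rational polynomials within Hausdorff distance $2^{-m}$ of $\mathcal K$.

**Corollary 1 (Optimality for every effective class).** *Let $\mathcal K$ be effective. There is a constant $C=C(\mathcal K)$ such that, for $\varepsilon=2^{-m}$ with $m\ge2$,*

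$$N(\mathcal K,5\varepsilon)\le C(H_\varepsilon+\log m),\qquad \operatorname{Depth}(\mathcal K,5\varepsilon)\le\log(H_\varepsilon+\log m)+C,$$

*and the same trees attain both bounds. Conversely, for every compact $\mathcal K$,*

$$N(\mathcal K,\varepsilon/2)\ge H_\varepsilon/C-1,\qquad\operatorname{Depth}(\mathcal K,\varepsilon/2)\ge\log H_\varepsilon-C. \tag{3}$$

*The class $\{f:\|D^\alpha f\|_{L^\infty}\le M_\alpha\text{ for all }\alpha\}$ is effective whenever $M_\alpha\in\{1,2,\dots\}\cup\{\infty\}$ is computable from $\alpha$ in elementary time and is finite for $|\alpha|\le k+1$.*

The proof is in Appendix I. The last statement covers Sobolev, anisotropic, mixed-smoothness, Gevrey and analytic classes. The entropy need not be known for the corollary to apply.

**Remark 2.** Consider any model, such as a quantized neural network, whose $b$-bit descriptions can be converted in elementary time into polynomial approximants of accuracy $2^{-m}$. By Theorem 1, each such description is matched to accuracy $2^{1-m}$ by a tree with $O(b+\log m)$ atoms. This holds even if the model shares intermediate results.

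**Remark 3.** Theorem 1 fails for real trees, even with the parameters of [10]. For $d=1$, a real tree with $n$ atoms is a Pfaffian function of order and degree $O(n)$, so it has at most $2^{O(n^2)}$ isolated zeros [11]. Let $M$ be a tower of twos of height $h$. Approximating the Chebyshev polynomial of degree $M$, rescaled to $[0,1]$, within $1/2$ then requires at least $c\sqrt{\log M}$ real atoms. By Theorem 1, $O(h)$ complex atoms suffice.

**Remark 4.** The trees of Theorem 1 arise by inserting two constants into one fixed tree. With free parameters, a complex tree of constant size is therefore already dense, as are the universal formulas of [2, 21]. Removing the parameters is what makes size a meaningful measure here.

## 3 Implementation

### 3.1 Evaluation in finite precision

The trees of Theorem 2 cannot overflow, and their logarithms need no smoothed substitute. They also tolerate rounding.

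**Corollary 2.** *There is a constant $C'=C'(d,k,s,p)$ such that rounding every node of the tree in Theorem 2 to $\lceil C'\log n\rceil$ binary places changes its output by at most $n^{-(s-k)/d}$ at every point of $\Omega$.*

### 3.2 Can the smallest tree be found?

Symbolic regression is known to be NP-hard [20]. For EML trees, a much stronger statement holds without any complexity assumption. For $w\in\{0,1\}^m$, let $N(w)$ be the least size of a univariate tree with $|T(i/m)-w_i|\le1/3$ for $1\le i\le m$.

**Corollary 3.** *There is an absolute constant $C_0$ such that every algorithm running in elementary time fails, for all sufficiently large $m$, to distinguish the words with $N(w)\le C_0\log m$ from those with $N(w)\ge m/4$.*

Both corollaries are proved in Appendix I.

### 3.3 Limitations

The constants are large, and we report no experiments. Theorem 1 concerns exact evaluation, and its trees are unsuitable for floating-point arithmetic. Its two bounds differ by the time term in $K^*$, an additive $\log(1/\varepsilon)$, and a constant factor in the accuracy. Corollary 3 does not apply to searches restricted to bounded real trees.

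## 4 Discussion

The questions of [10] listed in the introduction have sharp answers. No parameters are needed, the optimal size has the order of the metric entropy, and the optimal depth is its logarithm. On classical smoothness spaces, the optimal orders are reached with real, bounded and stable arithmetic.

Theorem 1 also bears on interpretability. It justifies EML size as a measure of description length, but it shows that a small tree can hide an arbitrary short program. Bounded real trees may be the better setting for symbolic recovery. It remains open whether their optimal depth on Sobolev balls is also $\frac d{s-k}\log\frac1\varepsilon+O(1)$.

## A Notation

We use standard multi-index notation. The Euclidean and maximum norms of a vector are $|y|$ and $|y|_\infty$, and floors of vectors are taken coordinatewise. The constant $C$ may change from line to line. A *block* is a fixed tree whose variables are to be replaced by other trees. It *reads* a variable once for each leaf carrying that variable.

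## B Besov Spaces

The space $B^s_{p,q}(\Omega)$ consists of the restrictions of elements of $B^s_{p,q}(\mathbb R^d)$, with the quotient quasi-norm. We need two standard facts, the Meyer wavelet expansion and the order of the entropy [19, Chapters 1 and 3].

**Lemma 1.** *Let $s>k+d/p$.*

*(a) There are $2^d$ real Schwartz functions $\psi$, with compactly supported Fourier transforms, such that every $f$ in the unit ball of $B^s_{p,\infty}(\Omega)$ has an expansion*

$$f(x)=\sum_\psi\sum_{j\ge0}\sum_{\nu\in\mathbb Z^d}\lambda^\psi_{j,\nu}\,\psi(2^jx-\nu),\qquad\|(\lambda^\psi_{j,\nu})_\nu\|_{\ell^p}\le C2^{-j(s-d/p)}.$$

*The series converges in $\|\cdot\|_k$.*

*(b) In the norm $\|\cdot\|_k$, the unit balls of $B^s_{p,q}(\Omega)$, $F^s_{p,q}(\Omega)$ and $W^{s,p}(\Omega)$ satisfy $H_\varepsilon\asymp\varepsilon^{-d/(s-k)}$ as $\varepsilon\to0$.*

## C Useful Definitions and Lemmas

Put $\operatorname{St}(y)=1$ for $y\ge0$ and $\operatorname{St}(y)=0$ for $y<0$.

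**Lemma 2** ([17, Theorem 1 and Lemma 19]). *Each of $\pi$, $+$, $-$, $\times$, $/$, $2^y$, $\sin$, $\cos$, $\arccos$ and $\operatorname{St}$ is computed exactly by a block on its whole natural real domain, endpoints included.*

The *Kalmár elementary functions* are the functions $\mathbb N_0^r\to\mathbb N_0$ computable in elementary time.

**Lemma 3** ([18, Theorem 1]). *Every Kalmár elementary function is a finite composition of constants, projections, $y+z$, $2^y$ and $y\bmod z$, where $y\bmod0=y$.*

Let $\mathcal B_Mg$ be the tensor-product Bernstein polynomial of degree $M\ge k$ in each variable. It depends only on the values of $g$ on the grid $\Omega\cap M^{-1}\mathbb Z^d$. We recall its classical properties.

**Lemma 4.** *We have $\sup|D^\alpha\mathcal B_Mg|\le\sup|D^\alpha g|$, and $\|\mathcal B_Mg\|_k\le(2M)^k\max_i|g(i/M)|$. Moreover, $\|g-\mathcal B_Mg\|_k\le CM^{-1/2}\|g\|_{W^{k+1,\infty}}$.*

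*Proof.* The derivative vanishes if some $\alpha_l>M$. Otherwise,

$$D^\alpha\mathcal B_Mg(x)=\prod_l\frac{M!}{(M-\alpha_l)!}\ \mathbb E\,\Delta^\alpha g(X/M).$$

Here $\Delta^\alpha$ is the forward difference with step $1/M$, and the $X_l$ are independent binomial variables with parameters $(M-\alpha_l,x_l)$. The number $M^{|\alpha|}\Delta^\alpha g(y)$ is an average of $D^\alpha g$ within distance $|\alpha|/M$ of $y$. The prefactor is at most $M^{|\alpha|}$, which gives the first two claims. For $|\alpha|\le k$, it equals $M^{|\alpha|}(1-O(1/M))$, and $\mathbb E|X/M-x|=O(M^{-1/2})$. This gives the third. ∎

An *extended tree* may also have leaves carrying arbitrary *real constants* in $[-1,1]$.

**Lemma 5 (Stability).** *For $B\ge1$ there is $\Lambda=\Lambda(B,d,k)$ such that the following holds for every $B$-bounded extended tree of depth $D\ge1$ and every $\eta\le\Lambda^{-D}$.*

*(a) If an error of at most $\eta$ is added at each node, the evaluation remains $2B$-bounded and the output changes by at most $\Lambda^D\eta$.*

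*(b) If each real constant is changed by at most $\eta$, the function changes by at most $\Lambda^D\eta$ in $\|\cdot\|_k$.*

*Proof.* The derivatives of (1) up to order $k+1$ are bounded on $[-2B,2B]\times[1/(2B),2B]$. By induction, the error at height $h$ is at most $\Lambda_0^h\eta$ for a constant $\Lambda_0$. If $\Lambda\ge2B\Lambda_0$, this is at most $1/(2B)$, so the induction never leaves the rectangle. This proves (a).

For (b), move the constants linearly, at speed at most $1$, during a time $\tau\in[0,\eta]$. We claim that at height $h$ every derivative in $(x,\tau)$ of order $1\le i\le k+1$ is at most $\Lambda_1^{hi}$ in absolute value. This holds at the leaves. By the chain rule, a derivative of order $i$ at height $h+1$ is a sum of boundedly many terms. Each is a bounded derivative of (1) times derivatives of the inputs whose orders add up to $i$. The sum is at most $C\Lambda_1^{hi}$, so the claim follows for $\Lambda_1\ge C$. Now integrate in $\tau$. ∎

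## D Required Building Blocks

### D.1 Integer Operations

The next lemma is the EML form of [3, Corollary A.2].

**Lemma 6.** *The floor function on $\mathbb R$, and each Kalmár elementary function on its integer domain, is computed by a block.*

*Proof.* Put $a=\arccos(\cos2\pi y)/(2\pi)$. The fractional part of $y$ equals $a$ when $\sin2\pi y\ge0$, and $1-a$ otherwise. Hence

$$\lfloor y\rfloor=y-(1-a)-(2a-1)\operatorname{St}(\sin2\pi y).$$

For $y,z\in\mathbb N_0$, we have $y\bmod z=y-z\lfloor y/(z+\operatorname{St}(-z))\rfloor$. Apply Lemmas 2 and 3. ∎

### D.2 Bounded Real Operations

**Lemma 7.** *Fix $b\ge1$. The following functions are computed by blocks that are $C(b)$-bounded on the stated domains:*

- *$y\pm z$, $2y$ and $y/2$ for $|y|,|z|\le b$, reading each input once;*
- *$y^2$ and $1/y$ for $1/b\le y\le b$, reading $y$ once;*
- *$yz$ for $|y|,|z|\le b$, reading each input twice;*
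- *$8y^4-8y^2+1$ for $|y|\le1$, reading $y$ twice.*

*Proof.* As in [17], put

$$E(y)=\operatorname{EML}(y,1),\quad \operatorname{Ln}(y)=\operatorname{EML}(1,E(\operatorname{EML}(1,y))),\quad S(y,z)=\operatorname{EML}(\operatorname{Ln}(y),E(z)).$$

These compute $e^y$, $\ln y$ and $y-z$, the last two for $y>0$. From $e=E(1)$ we obtain $2=S(e,S(S(e,1),1))$ and $-1=S(1,2)$, and then every integer.

Let $c\ge4b$ be a power of two. Then

$$y+c=S(c+1,S(1,y)),\qquad y-z=S(S(y+c,z),c),\qquad y+z=y-(0-z).$$

Using these blocks with a larger $b$ where necessary, we get $yz=E(\operatorname{Ln}y+\operatorname{Ln}z)$ and $1/y=E(0-\operatorname{Ln}y)$ on compact subsets of $(0,\infty)$. For $\lambda\in\{2,1/2\}$ and $y$ of either sign, use $\lambda y=\lambda(y+c)-\lambda c$. For positive $y$, use $y^2=E(2\operatorname{Ln}y)$. The general product is $(y+c)(z+c)-cy-cz-c^2$.

The last block is (2), which is verified by expansion. The numbers squared in it lie in $[1,3]$ or $[7,23]$.

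In each block, all nodes are real and continuous on a compact domain, and all logarithms receive positive numbers. Boundedness follows. ∎

## E Storing a Word in a Complete Tree

For binary words whose length is a power of two, define

$$c(0)=3,\qquad c(1)=4,\qquad c(w'w'')=e^{c(w')}-\ln c(w'')\quad(|w'|=|w''|).$$

If $|w|=2^D$, then $c(w)$ is the value of a tree of size $O(2^D)$ and depth $D+O(1)$.

**Lemma 8.** *The word $w$ can be recovered from the integer $\lfloor c(w)^2\rfloor$ in elementary time.*

*Proof.* Let $u_D$ and $U_D$ be the least and greatest values of $c$ on words of length $2^D$. We claim that $u_D\ge3$, that $U_D\le e^{u_D/2}$, and that distinct words of this length have values at least $1/u_D$ apart. This holds for $D=0$.

Assume the claim for $D$ and write $u=u_D$. Since $e^{u/2}\ge u+1$ for $u\ge3$,

$$u_{D+1}\ge e^u-u/2\ge ue^{u/2}\ge uU_D. \tag{4}$$

Hence $u_{D+1}\ge3$ and $U_{D+1}\le e^{U_D}\le e^{u_{D+1}/2}$. Now take two distinct words of length $2^{D+1}$. If their left halves agree, their values differ by at least $1/(uU_D)\ge1/u_{D+1}$. Otherwise they differ by at least $e^u/u-u/2\ge1$. This proves the claim.

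By (4), $u_{D+1}\ge3U_D$. Thus any two distinct words, of equal or unequal lengths, have values $c<c'$ with $c'-c\ge1/c$. In particular,

$$c'^2-c^2\ge2. \tag{5}$$

Let $z=\lfloor c(w)^2\rfloor$. By (4), the length of $w$ and all values in the recursion for $c(w)$ are at most $z$. Enumerate the words whose length is a power of two not exceeding $z$. Evaluate each from the leaves upward, and discard it as soon as a computed value exceeds $z+1$.

On $[2,z+2]^2$, the function (1) has Lipschitz constant at most $e^{z+3}$. So $O(z^2)$ binary digits suffice to compute the square of each surviving value within $1/4$. The word $w$ survives, and its computed square lies in $[z-1/4,z+5/4]$. By (5), no other word has this property. The search takes elementary time on every input $z$. ∎

## F Constructing Sums of Translates

Fix $n\ge2$. Implied constants in this appendix are independent of $n$ and uniform over the families of functions considered.

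**Definition 1.** Let $w\ge1$. A function $F$ has *cost* $O(w)$ if, for some integer $0\le u=O(\log n)$, the function $2^{-u}F$ is computed exactly on $\Omega$ by an $O(1)$-bounded extended tree with $O(w\log n)$ atoms, $O(w)$ real constants, and depth $O(\log n)$.

### F.1 Windows and Waves

**Lemma 9.**

*(a) A product of two functions, or a sum of $n^{O(1)}$ functions, has cost of the order of the sum of their costs.*

*(b) If $\sup_\Omega|F|=O(1)$, one may take $u=0$ in Definition 1.*

*(c) A polynomial $Q$ of degree $O(1)$ with coefficients bounded by $n^{O(1)}$ has cost $O(1)$. If $Q\ge0$ on $\Omega$, so does $1/(1+Q)$.*

*Proof.* For a product, use Lemma 7. For a sum, halve the summands until they have a common $u$, pad their number to a power of two with zeros, and average along a balanced binary tree. All averages stay in a fixed interval. This proves (a). For (b), append $u$ doublings, whose outputs are bounded by $\sup|F|$.

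The first part of (c) follows from (a). For the second, let $z=2^{-u}Q$ and $y_i=1/(1+2^iz)\in(0,1]$. Since $z$ is nonnegative and bounded, Lemma 7 gives $y_0$. Moreover,

$$y_{i+1}=\frac2{2-y_i}-1.$$

This is a bounded block reading $y_i$ once, and $y_u=1/(1+Q)$. ∎

We will nest these rules only a bounded number of times.

Fix an integer $r>k$, and let $q$ be the Taylor polynomial of $\tan$ of order $r$ at $0$. For a power of four $M$, put

$$\cos_M\theta=\cos\big(2M\arctan q(\theta/(2M))\big).$$

**Lemma 10.**

*(a) The derivatives of $\cos_M$ of orders $0,\dots,k$ are $O(1)$ on $\mathbb R$, uniformly in $M$.*

*(b) If $1\le L\le M$ and $|\theta|=O(M/L)$, the derivatives of $\cos_M-\cos$ of these orders are $O(ML^{-r})$ at $\theta$.*

*(c) If $M\le n^{O(1)}$ and $\theta(x)$ is affine with coefficients bounded by $n^{O(1)}$, then $\cos_M\theta(x)$ has cost $O(\sqrt M)$.*

*Proof.* The rational function $q'/(1+q^2)$ and all its derivatives are bounded on $\mathbb R$. This gives (a).

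The function $h(z)=\arctan q(z)-z$ satisfies $h^{(i)}(z)=O(|z|^{r+1-i})$ on bounded sets, for $i\le k$. In (b), the phase error is $2Mh(\theta/(2M))$. Its $i$-th derivative is $O(M^{1-i}L^{i-r-1})=O(ML^{-r})$, and the chain rule gives the claim.

For (c), Lemma 9 gives cost $O(1)$, with $u=0$, for

$$\frac2{1+q(\theta/(2M))^2}-1=\cos\big(2\arctan q(\theta/(2M))\big).$$

The block (2) maps $\cos\phi$ to $\cos4\phi$. Apply it $\log_4M$ times. Each application doubles the numbers of atoms and real constants, and adds $O(1)$ to the size and depth. The total growth factor is $O(2^{\log_4M})=O(\sqrt M)$. ∎

### F.2 Many Copies of One Pattern

The next lemma says that, after a single initial payment, each further copy of a pattern has cost $O(1)$.

**Lemma 11.** *Fix $A,\kappa>0$ and a function $\psi$ from Lemma 1. Let $L\ge n^\kappa$ be an integer, let $Y\ge L^3$ and $j\ge0$, and put*

$$g(y)=\sum_{|\nu|_\infty\le L}a_\nu\psi(y-\nu).$$

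*Let $t_0,\dots,t_\mu\in\mathbb Z^d$ satisfy $|t_i-t_0|_\infty\le Y$, and let $w_1,\dots,w_\mu\in\mathbb R$. Suppose that $2^j$, $Y$, $\mu$, $|t_0|$, $|a_\nu|$ and $|w_i|$ are at most $n^{O(1)}$. Then some function $F$ of cost $O(\mu+L^{6d+1}\sqrt Y)$ satisfies*

$$\Big\|F-\sum_{i=1}^\mu w_i\,g(2^jx-t_i)\Big\|_k=O(n^{-A}).$$

*Proof.* Let $r>k$ be a constant to be chosen, and let $M$ be the power of four in $[YL,4YL)$. Write $\|a\|=\sum|a_\nu|$. Define a window and a periodization by

$$W(y)=\frac1{1+|y/L^2|^{2r}},\qquad G(y)=\sum_{v\in\mathbb Z^d}g(y-L^3v).$$

The function $G(y-t_i)$ depends only on the residue class $\mathfrak e$ of $t_i$ modulo $L^3$. The Fourier transform of $g$ is $O(\|a\|)$ and is supported in a fixed compact set. Poisson summation therefore gives

$$G(y-t_i)=\sum_\xi\rho_\xi\cos\big(\omega_\xi\cdot(y-t_0)+\phi_{\xi,\mathfrak e}\big),$$

with $O(L^{3d})$ terms, $\sum|\rho_\xi|=O(\|a\|)$, $|\omega_\xi|=O(1)$ and $|\phi_{\xi,\mathfrak e}|\le\pi$. Let $G_{\mathfrak e}(y)$ be the same sum with $\cos_M$ in place of $\cos$, and set

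$$F(x)=\sum_{\mathfrak e}G_{\mathfrak e}(2^jx)\sum_{i\ge1:\ t_i\in\mathfrak e}w_i\,W(2^jx-t_i).$$

There are $L^{3d}$ residue classes. By Lemmas 9 and 10, $F$ has cost $O(\mu+L^{6d}\sqrt M)$, as required.

With $y=2^jx$, the error in the $i$-th copy is $w_i$ times

$$-[(1-W)g](y-t_i)+[W(G-g)](y-t_i)+W(y-t_i)\big(G_{\mathfrak e}(y)-G(y-t_i)\big). \tag{6}$$

We bound each term, together with its $y$-derivatives up to order $k$, on all of $\mathbb R^d$. For $|\alpha|\le k$,

$$|D^\alpha(1-W)(y)|\le C(|y|/L^2)^r,\qquad|D^\alpha W(y)|\le C(1+|y|/L^2)^{-2r}.$$

*First term.* If $|\nu|_\infty\le L$, then $|y|/L^2\le CL^{-1}(1+|y-\nu|)$. Since $\psi$ is a Schwartz function, $(1-W)g$ is $O(\|a\|L^{-r})$.

*Second term.* Note that $L\ge2$. If $|y|_\infty\le L^3/4$ and $v\ne0$, then $|y-\nu-L^3v|_\infty\ge L^3|v|_\infty/2$. So $G-g$ is $O(\|a\|L^{-r})$ in this region. Outside it, $G-g$ is $O(\|a\|)$ and $W$ is $O(L^{-2r})$.

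*Third term.* If $|y-t_0|_\infty\le2Y$, all phases are $O(Y)=O(M/L)$, and Lemma 10(b) gives the bound $O(\|a\|ML^{-r})$. Otherwise $|y-t_i|_\infty\ge L^3$. The window is then $O(L^{-2r})$, and the other factor is $O(\|a\|)$ by Lemma 10(a).

Summing (6) over $i$ and returning to the variable $x$, the total error is

$$O\Big(2^{jk}\,\|a\|\,ML^{-r}\sum_i|w_i|\Big)=O(n^{C-\kappa r}).$$

The exponent $C$ does not depend on $r$, so it suffices to take $r\ge(C+A)/\kappa$. ∎

### F.3 Cutting an Array into Phrases

Let $a$ be an integer array on a box in $\mathbb Z^d$. Its *rows* are the lines of the box parallel to the first axis. For a nonzero entry $a_\nu$, let $\gamma_\nu\ge1$ be the distance to the preceding nonzero entry of its row. If there is none, use the position just before the row. Define the run-length code size

$$\operatorname{bits}(a)=\sum_{a_\nu\ne0}\log(4\gamma_\nu|a_\nu|).$$

**Lemma 12.** *For each integer $L\ge2$ there is a dictionary of at most $L^2+1$ arrays, supported in $|\nu|_\infty\le L$ and with entries bounded by $L$, with the following property. Every integer array $a$ on a box with $R$ rows is a sum of at most*

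$$R+2\operatorname{bits}(a)/\log L$$

*scalar multiples of dictionary arrays, each translated to a point of the box. The scalars are bounded by $\max|a_\nu|$.*

*Proof.* Scan the nonzero entries of each row in order. If the next entry contributes more than $\log L$ bits, make it a phrase by itself. Otherwise, take as the next phrase the longest run contributing at most $\log L$ bits. Two consecutive phrases of a row together contribute more than $\log L$ bits. This gives the stated number of phrases.

Translate each phrase so that its first entry is at the origin. A phrase of the first kind is a multiple of the unit array. A phrase of the second kind is determined by a sequence of pairs $(\gamma_i,a_i)$ with $\prod_i4\gamma_i|a_i|\le L$, so its extent and its entries are at most $L$. Finally,

$$\sum_{\gamma\ge1,\ a\ne0}(4\gamma|a|)^{-2}=\frac{\pi^4}{288}<\frac12.$$

The sum of $\prod_i(4\gamma_i|a_i|)^{-2}$ over all nonempty sequences is therefore at most $1$. Each permitted sequence contributes at least $L^{-2}$, so there are at most $L^2$ of them. ∎

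## G Proof of Theorem 1

**Step 1. Gluing Taylor Polynomials.** Let $\vartheta$ be the polynomial with $\vartheta(0)=0$, $\vartheta(1)=1$ and $\vartheta'(u)$ proportional to $u^k(1-u)^k$. Put $\vartheta_1=\vartheta$ and $\vartheta_0=1-\vartheta$. For a positive integer $M$, write $j=\lfloor Mx\rfloor$ and $u=Mx-j$, and define

$$I_MP(x)=\sum_{v\in\{0,1\}^d}\ \prod_{l=1}^d\vartheta_{v_l}(u_l)\sum_{|\alpha|\le k}\frac{D^\alpha P((j+v)/M)}{\alpha!}\Big(\frac{u-v}M\Big)^\alpha. \tag{7}$$

Let $\chi(y)$ equal $\vartheta(1+y)$ on $[-1,0]$, $1-\vartheta(y)$ on $[0,1]$, and $0$ elsewhere. Then $\chi\in C^k(\mathbb R)$, and its integer translates sum to $1$. On $\Omega$,

$$I_MP(x)=\sum_{i\in\{0,\dots,M\}^d}P_i(x)\prod_l\chi(Mx_l-i_l),$$

where $P_i$ is the Taylor polynomial of $P$ of order $k$ at $i/M$. Hence $I_MP\in C^k(\Omega)$.

On the support of the $i$-th term, $|D^\beta(P-P_i)|\le CM^{|\beta|-k-1}\|P\|_{k+1}$ for $|\beta|\le k$. The Leibniz rule gives $\|P-I_MP\|_k\le C\|P\|_{k+1}/M$.

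A polynomial output within $\tau$ steps has at most $\tau$ coefficients, degree at most $\tau$, and coefficients bounded by $2^\tau$. So $\|P\|_{k+1}\le\tau^{k+2}2^\tau$. For a sufficiently large integer $C_1$, the choice $M(\tau)=C_1(\tau+1)^{k+3}2^\tau$ gives

$$\|P-I_{M(\tau)}P\|_k\le1/\tau. \tag{8}$$

**Step 2. A Fixed Decoding Tree.** Given $(z,\tau,i)\in\mathbb N_0^{d+2}$, apply the decoder of Lemma 8 to $z$. Delete the final segment of the form $10\cdots0$ from the resulting word, and run the remaining program for $\tau$ steps. Let $P$ be its output, with $P=0$ if any stage fails. Finally, compute nonnegative integers $A_\alpha,B_\alpha,Q_\alpha$ with

$$\frac{D^\alpha P(i/M(\tau))}{\alpha!}=\frac{A_\alpha-B_\alpha}{1+Q_\alpha}\qquad(|\alpha|\le k).$$

All of this takes elementary time. Thus $M$, $A_\alpha$, $B_\alpha$ and $Q_\alpha$ are Kalmár elementary functions, and Lemma 6 provides blocks for them.

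Insert these blocks into (7), with $z=\lfloor y_1^2\rfloor$, $\tau=\lfloor y_2\rfloor$ and $i=j+v$. By Lemmas 2 and 6, this gives one tree $U(x,y_1,y_2)$, depending only on $d$ and $k$. Every denominator is positive, so $U$ is defined for all $x\in\Omega$ and $y_1,y_2\ge1$.

**Step 3. Inserting the Program.** Let $D$ be the least integer with $2^D>|\mathsf p|$, and pad $\mathsf p$ to the word $w=\mathsf p10\cdots0$ of length $2^D$. Put $h=\log^*t$ and

$$T(x)=U\big(x,\ c(w),\ \exp^{\circ h}(1)\big).$$

Then $\tau\ge t$ and $T=I_{M(\tau)}P$. So $T$ is admissible, and (8) gives the error bound.

The tree for $c(w)$ has size $O(|\mathsf p|)$ and depth $\log|\mathsf p|+O(1)$. The tree for $\exp^{\circ h}(1)$ has size and depth $h$. Since $U$ is fixed, part (a) follows, and with it the upper bound in (b).

**Step 4. Evaluating a Tree on a Grid.** Let $T$ be an admissible tree with $n$ atoms. We show that $O(n+\log(2M))$ bits suffice to compute $T$, to any requested precision, on the grid $\Omega\cap M^{-1}\mathbb Z^d$.

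The function $\operatorname{Log}$ is computable on $\mathbb C\setminus\mathbb R$, and separately on $\mathbb R\setminus\{0\}$. So if we know which logarithms receive real arguments at a given grid point, we can compute all nodes at that point to any precision.

Let $\iota$ be the smallest nonzero value of $|\operatorname{Im}z|$, where $z$ ranges over the arguments of all logarithms at all grid points. If there is no such value, one bit records that all arguments are real. Otherwise, record a grid point $x^*$ where $\iota$ is attained, and $n$ bits stating which arguments are real at $x^*$. Together with $T$ and $M$, this takes $O(n+\log(2M))$ bits.

From these data we can compute all nonzero imaginary parts at $x^*$, and hence a rational number $0<\iota_0\le\iota$. At any other grid point, proceed from the leaves upward. Computing the imaginary part of an argument within $\iota_0/3$ decides whether it is real, so the evaluation can always continue.

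**Step 5. Conclusion.** Suppose $\|f-T\|_k\le\varepsilon=2^{-m}$ and $n=N(f,\varepsilon)$. Take $M=C\varepsilon^{-2}$ for a large integer $C$. By Lemma 4,

$$\|f-\mathcal B_MT\|_k\le\|f-\mathcal B_Mf\|_k+\|\mathcal B_M(f-T)\|_k\le2\varepsilon.$$

Use Step 4 to compute rational approximations to the grid values of $T$ within $\varepsilon(2M)^{-k}$. Their Bernstein polynomial is within $3\varepsilon$ of $f$. It is output by a program of length $O(n+m)$, which proves the lower bound in (b). ∎

## H Proof of Theorem 2

We may assume $p<\infty$, since $B^s_{\infty,\infty}(\Omega)$ embeds in $B^s_{p,\infty}(\Omega)$ for every $p$. We may also assume $n=2^{Jd}$ for an integer $J\ge1$. It suffices to treat the part of the expansion in Lemma 1 belonging to one $\psi$, which we again call $f$.

Put $\sigma=s-k$. Since $p\sigma>d$, we can fix $\zeta>0$ and $0<\beta\le1$ with $\beta\le p\sigma-d-p\zeta$. Set

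$$\kappa=\frac\beta{200d^3},\qquad L=\lceil n^\kappa\rceil,\qquad A=2+\frac\sigma d.$$

Then $L^{9d}=O(n^{\beta/(20d^2)})$.

**Step 1. Quantization.** As is usual in wavelet coding (see [6]), we use a step size that depends on the level:

$$\delta_j=2^{-J\sigma-jk-\zeta|j-J|}.$$

For $|\nu|_\infty\le2^j+L$, let $a_{j,\nu}$ be $\lambda_{j,\nu}/\delta_j$ rounded toward zero. Summing over this box, put

$$f_j(x)=\delta_j\sum_\nu a_{j,\nu}\,\psi(2^jx-\nu).$$

Rounding causes an error of at most $C\sum_j2^{jk}\delta_j=O(2^{-J\sigma})$. An index outside the box satisfies $|2^jx-\nu|_\infty\ge L$ on $\Omega$. For any $r$, the omitted terms therefore contribute at most $C_rL^{-r}\sum_j2^{-j(\sigma-d/p)}$. Taking $r$ large, we obtain

$$\Big\|f-\sum_jf_j\Big\|_k=O(n^{-\sigma/d}). \tag{9}$$

Write $i=|j-J|$, and let $\mu_j$ be the number of nonzero entries of $a_j$. By Lemma 1,

$$\mu_j\le\sum_\nu|a_{j,\nu}|^p\le Cn\,2^{(d-p\sigma)(j-J)+p\zeta i}. \tag{10}$$

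For $j\ge J$, this gives $\mu_j\le Cn2^{-\beta i}$. In particular, $f_j=0$ for $j>CJ$. For $j<J$, the size of the box gives $\mu_j\le C(n2^{-di}+L^d)$.

**Step 2. The Outer Levels.** Suppose $i>J/(10d)$. Then $\mu_j=O(n^{1-\beta/(10d^2)})$. Apply Lemma 11 to each nonzero term separately, with $g=\psi$, $t_0=t_1=\nu$ and $Y=L^3$. Each term has cost $O(L^{9d})$. There are $O(\log n)$ nonzero levels, so the total cost is

$$O\big(n^{1-\beta/(20d^2)}\log n\big)=O(n/\log n).$$

**Step 3. The Code Size of the Central Levels.** Suppose $i\le J/(10d)$. Then $L^3=O(2^j)$, so the box has $V_j=O(2^{jd})$ points. Consequently $\mu_j\le Cn2^{-\beta i}$ on both sides of $J$.

The gaps $\gamma_\nu$ sum to at most $V_j\le Cn2^{di}$. For $\mu_j>0$, Jensen's inequality and (10) give

$$\operatorname{bits}(a_j)\le\mu_j\Big(2+\log\frac{V_j}{\mu_j}+\frac1p\log\frac{\sum_\nu|a_{j,\nu}|^p}{\mu_j}\Big)\le C\mu_j\log\frac{Z_i}{\mu_j},$$

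where $Z_i=C_2n2^{C_2i}$ for a large constant $C_2$. The function $\mu\log(Z_i/\mu)$ increases for $\mu\le Z_i/e$, so we may substitute the bound on $\mu_j$. This yields $\operatorname{bits}(a_j)\le Cn(1+i)2^{-\beta i}$, and hence

$$\sum_{j\text{ central}}\operatorname{bits}(a_j)=O(n). \tag{11}$$

**Step 4. The Cost of the Central Levels.** At a central level, the number of rows is

$$O(2^{j(d-1)})=O(n^{1-1/(2d)}).$$

Decompose $a_j$ by Lemma 12. Then apply Lemma 11 once for each dictionary array, with $t_0=0$ and $Y=2^j+L^3=O(n^{1.1})$. The initial payments add up to $O(L^{6d+3}\sqrt Y)=O(n^{0.6})$. Since $\log L\ge\kappa\log n$, the resulting approximant of $f_j$ has cost

$$O\Big(\frac{\operatorname{bits}(a_j)}{\log n}+n^{1-1/(2d)}+n^{0.6}\Big).$$

By (11), the central levels together have cost $O(n/\log n)$.

**Step 5. Removing the Real Constants.** Let $F$ be the sum of all these approximants. It has cost $O(n/\log n)$. Lemma 11 was used $O(n)$ times, each time with error $O(n^{-A})$. With (9), this gives $\|f-F\|_k=O(n^{-\sigma/d})$.

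In particular, $F$ is bounded. By Lemma 9(b), it is computed by an $O(1)$-bounded extended tree with $O(n)$ atoms, $O(n/\log n)$ real constants and depth $O(\log n)$.

By Lemma 5, we can round each constant to a dyadic number in $(-1,1)$ with $O(\log n)$ digits. This preserves boundedness and adds an error of at most $n^{-\sigma/d}$. Such a number is produced from $0$ by $O(\log n)$ steps $y\mapsto(y+b)/2$ with $b\in\{-1,0,1\}$. It therefore has a bounded tree of size and depth $O(\log n)$. Substituting these trees adds $O(n)$ atoms and $O(\log n)$ to the depth.

**Step 6. Conclusion.** The resulting tree has leaves in $\{1,x_1,\dots,x_d\}$ and satisfies the three bounds. Their optimality follows from Lemma 1(b) and the counting bound (3), which is proved below. ∎

## I Proofs of the Corollaries

*Proof of Corollary 1.* There are at most $(4d+4)^{n+1}$ trees with at most $n$ atoms. Two functions at distance greater than $\varepsilon$ cannot share an approximant of accuracy $\varepsilon/2$. Together with $N(T)+1\le2^{\operatorname{Depth}(T)}$, this proves (3).

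Now let $\mathcal K$ be effective, and compute its list at accuracy $\varepsilon$. Greedily select a maximal sublist with mutual distances greater than $3\varepsilon$. This takes elementary time, because first-order statements about rational polynomials over $\mathbb R$ are decidable in elementary time [7]. Moving each selected polynomial by at most $\varepsilon$ into $\mathcal K$ shows that the sublist has at most $2^{H_\varepsilon}$ members.

Every $f\in\mathcal K$ is within $4\varepsilon$ of some member. That member is output by a program containing $m$ and an index, of length $O(H_\varepsilon+\log m)$. Its running time is bounded by some $t\ge2^m$ that is elementary in $m$. Thus $\log^*t\le\log^*m+C\le\log\log m+C'$, and Theorem 1(a) gives both upper bounds.

Finally, let $\mathcal K$ be defined by the bounds $M_\alpha$, and let $f\in\mathcal K$. For large constants $C$ and $M=C\varepsilon^{-2}$, Lemma 4 shows that $(1-\varepsilon/C)\mathcal B_Mf$ is within $\varepsilon/2$ of $f$. It satisfies every finite constraint with slack at least $\varepsilon/C$. Its coefficients have elementary size, and rounding them to an elementary number of digits keeps it in $\mathcal K$ and within $\varepsilon$ of $f$.

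It therefore suffices to enumerate the polynomials of this degree, coefficient size and precision, and to retain those in $\mathcal K$. Only the constraints with all $\alpha_l\le M$ need to be tested, and [7] does so in elementary time. ∎

*Proof of Corollary 2.* Apply Lemma 5(a) with $D=O(\log n)$ and $\eta=\Lambda^{-D}n^{-(s-k)/d}$. ∎

*Proof of Corollary 3.* We use the classical Berry-paradox argument [13]. Suppose that, at length $m\ge12$, an elementary-time algorithm accepts all words with $N(w)\le C_0\log m$ and rejects all words with $N(w)\ge m/4$.

A tree fits at most one word of length $m$, and there are at most $8^{n+1}$ univariate trees with at most $n$ atoms. So some word has $N(w)\ge m/3-1\ge m/4$ and is rejected.

A program of length $2\log m+O(1)$ can find the first rejected word $w$ and output its Lagrange interpolation polynomial. It runs in time elementary in $m$. Theorem 1(a), with $d=1$ and $k=0$, gives

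$$N(w)\le C\big(2\log m+\log^*m+O(1)\big),$$

where only the $O(1)$ term depends on the algorithm. For $C_0=3C$ and all sufficiently large $m$, the word $w$ must then be accepted. This is a contradiction. ∎
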